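# Hybrid Certificates for Verifying Reinforcement Learning with Sublinear Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC verification is the setting where an untrusted prover does the learning and a verifier checks the result with a small sample of its own. It is known to save samples in classification and in bandits. We determine when it saves samples in Markov decision processes with $S$ states and effective horizon $H$. Our starting point is that the hybrid actor-critic method of Zhou, Sekhari, Song and Sun implicitly produces a certificate: one value function, checked on-policy at the start state and off-policy on the offline data. If the verifier can reset to offline states, it certifies $\varepsilon$-optimality against all policies with coverage $C$ from $\tilde O(CH^3/\varepsilon^2)$ transitions. This bound is optimal up to logarithms, does not depend on $S$, and needs no realizability or completeness assumption for soundness. If either the resets or the offline data are removed, the optimal dependence on $S$ becomes $\sqrt S$. If both are removed it becomes $S$, the cost of learning, even when a covering distribution exists.

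## 1 Introduction

Reinforcement learning (RL) needs many samples, so a policy is often trained by one party and deployed by another. The recipient can estimate the value of the policy with a few on-policy rollouts. These rollouts do not reveal whether a much better policy was missed.

Offline data carries information about other policies, but extracting it is expensive. Learning from offline data has minimax sample complexity $\tilde\Theta(SCH^3/\varepsilon^2)$ (Li et al., 2024). Function approximation removes the factor $S$ only under conditions such as Bellman completeness, which the recipient would have to take on trust.

PAC verification (Goldwasser et al., 2021) formalizes the recipient's task. Christ, Reichman and Shafer (2025) gave sample-saving protocols for bandits and normal-form games. To our knowledge, the sequential case has remained open:

> **When can the near-optimality of a policy be verified with fewer samples than are needed to learn it?**

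We answer this question using the central idea of Zhou et al. (2023). They fit a critic with an offline temporal-difference (TD) loss and an on-policy Monte Carlo loss. The offline loss controls the critic along every covered comparator, and the on-policy loss ties it to the learner's actual return. We observe that the average of their critics is a single function that a third party can check. Checking it is a hypothesis test, and the test does not involve the function class.

The table summarizes the verifier's sample complexity, with $A$ actions and $n_0=CH^3/\varepsilon^2$. Without a prover, every cell requires $\Omega(S)$ samples.

| | Simulator | Episodes only |
|---|---|---|
| **Offline data** | $\tilde O(n_0)$ and $\Omega(n_0)$ | $\tilde O(\sqrt{SA}\,n_0)$ and $\Omega(\sqrt S\,n_0)$ |
| **No offline data, $C$-coverable MDP** | $\tilde O(\sqrt S\,n_0)$ and $\tilde\Omega(\sqrt S)$ | $\tilde O(SA\,\mathrm{poly}(H/\varepsilon))$ and $\tilde\Omega(S)$ |

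The bottom-right upper bound is ordinary online learning (Jin et al., 2018). We prove the other seven bounds, and Theorem 5 gives the parameter ranges of the lower bounds. In short, offline data and a simulator each save a factor of $\sqrt S$. Our protocols use one message, while the lower bounds allow any number of rounds.

## 2 Related works

**PAC verification.** Goldwasser et al. (2021) and Mutreja and Shafer (2023) study square-root savings in classification. The smooth strategies of Christ et al. (2025) are, in our terms, bandit policies covered by the uniform distribution. Their protocol spot-checks the prover's claims at several accuracy levels, and it is the closest predecessor of Algorithm 1. Chiesa and Gur (2018) let the prover describe a distribution, which the verifier then identity-tests. Transitions range over $S^2A$ values, so applying this to offline transitions still costs order $S$ samples. Algorithm 2 applies it to the TD errors of a certificate instead.

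**Certificates in RL.** Bounding values by a Bellman supersolution is classical linear programming duality, and de Farias and Van Roy (2004) sample the constraints of this program. The stopping rule of Kakade and Langford (2002) certifies a policy through its advantages under a reset distribution, given a trusted greedy oracle. Dann et al. (2019) and Kueffner et al. (2026) derive certificates from trusted estimates of the model. Akshay et al. (2026) show that almost-sure reachability certificates cannot be checked with a sample size depending only on $S$, $A$ and the confidence.

**Hybrid RL.** Algorithm 3 is the method of Zhou et al. (2023), and Appendix B follows their contraction and averaging argument. Our additions are the use of its output as a certificate, the verifiers, and the lower bounds.

**Borrowed tools.** The upper bounds use the total-variance argument (Azar et al., 2013), its combination with Hellinger distance (Wang et al., 2025), tests by betting (Waudby-Smith and Ramdas, 2024), and Levin's (1987) division of a budget across scales. The lower bounds build on the instances of Azar et al. (2013) and Paninski (2008), and on combination locks with hidden decoders (Krishnamurthy et al., 2025). The likelihood computation on forests is in the spirit of Mossel et al. (2015).

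## 3 Preliminaries

Consider a discounted MDP with $S$ states, $A\ge2$ actions, start state $s_0$, and $H=1/(1-\gamma)$. A pair $x=(s,a)$ produces $(r,s')\sim P_x$ with $r\in[0,1]$. A policy $\pi$ may be randomized and history-dependent. Its value at $s_0$ is $V^\pi$, and its occupancy measure is $d^\pi(x)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr^\pi(x_t=x)$. Throughout, $C\ge1$ and $0<\varepsilon\le H$.

The verifier can always run *episodes* from $s_0$. It may also have *offline data*, meaning i.i.d. tuples $(x,r,s')$ with $x\sim\nu$ for an unknown $\nu$. It may also have a *simulator*, which samples $P_x$ at a chosen $x$. Its *cost* is the worst-case number of transitions it observes. The prover does not see the verifier's samples.

A policy $\pi^e$ is *covered* if $d^{\pi^e}\le C\nu$. With offline data, $\hat\pi$ is *good* if $V^{\hat\pi}\ge V^{\pi^e}-\varepsilon$ for every covered $\pi^e$. Without offline data, good means $\varepsilon$-optimal among all policies. An MDP is *$C$-coverable* if some distribution covers every policy, or equivalently if $\sum_x\max_\pi d^\pi(x)\le C$ (Xie et al., 2023).

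**Definition 1 (Verification protocol).** After communicating with a prover, the verifier rejects or outputs a policy. We require:

- *Completeness.* With the honest prover, it outputs a good policy with probability at least $2/3$.
- *Soundness.* With any prover, it outputs a policy that is not good with probability at most $1/3$.

Without offline data, completeness is required only on $C$-coverable MDPs.

**Additional notation.** Let $y_\pm=\max\{\pm y,0\}$, $\|f\|_\mu^2=\mathbb E_\mu f^2$, and $f(s,\pi)=\mathbb E_{a\sim\pi(s)}f(s,a)$. The Bellman operator is $\mathcal T^\pi f(x)=\mathbb E[r+\gamma f(s',\pi)\mid x]$, with fixed point $Q^\pi$. For distributions, $D^2(p,q)=\sum(\sqrt p-\sqrt q)^2$ and $\chi^2(p\|q)=\sum(p-q)^2/q$. Logarithms are natural unless marked. We fix
$$
\lambda=\frac{\varepsilon}{16H^2},\qquad \eta=\frac{\varepsilon^2}{128H^3},\qquad \tau=4\log\frac C\eta,\qquad \alpha_0=\frac{\varepsilon}{2^{15}C\tau H}.
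$$

## 4 Hybrid Policy Verification

For a function $v$ from states to $[0,H]$, define its TD error and Bellman residual by
$$
\delta=r+\gamma v(s')-v(s)\in[-H,H],\qquad b(x)=\mathbb E[\delta\mid x].
$$

**Definition 2 (Hybrid certificate).** A pair $(\hat\pi,v)$ is an *$\alpha$-certificate* if
$$
v(s_0)\le V^{\hat\pi}+H\alpha\qquad\text{and}\qquad \mathbb E_\nu b_+\le\alpha .
$$

By Lemma 1 in Appendix A, every covered policy then satisfies $V^{\pi^e}\le V^{\hat\pi}+(C+1)H\alpha$. So the policy of an $\alpha_0$-certificate is good. The policy $\hat\pi$ need not be covered, and $v$ need not be close to any true value function.

The verifier clips $v$ to $[0,H]$. Its **on-policy check** estimates $V^{\hat\pi}$ within $\varepsilon/8$ with probability $0.99$, and rejects if $v(s_0)$ exceeds the estimate by more than $\varepsilon/4$. By Hoeffding's inequality, $O(H^2/\varepsilon^2)$ episodes of length $\lceil H\log(16H/\varepsilon)\rceil$ suffice.

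The offline condition is harder to check. A violation may be small and widespread, or large and rare. Moreover, the TD variance may be of order $H^2$ under $\nu$, although it is smaller under the unknown comparator. Algorithm 1 handles both issues by betting that $\delta$ has positive mean. One stake $\lambda$ works for all pairs.

> **Algorithm 1: Verification with resets**
>
> 1. Receive $(\hat\pi,v)$ and run the on-policy check.
> 2. Let $k_{\max}$ be the least power of two that is at least $2\tau/\eta$. Set $B=8\lceil C\rceil k_{\max}$.
> 3. For each $k=1,2,4,\dots,k_{\max}$, run the following test $B/k$ times. Draw $x\sim\nu$ and $k$ transitions from $x$. Reject if $\prod_{i=1}^k(1+\lambda\delta_i)\ge e^\tau$.
> 4. Output $\hat\pi$.

Without resets, the prover also describes the distribution of the TD errors. Round $\delta$ randomly and without bias to a neighboring point $z$ of the grid
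$$\mathcal Z=\{0\}\cup\{\pm H2^{-j}:0\le j\le\lceil\log_2H\rceil\}.$$
Let $p$ be the law of $(x,z)$ under the offline data. For a law $q$ on the same set, put
$$\mathrm{viol}(q)=\sum_x\Big(\sum_z z\,q(x,z)\Big)_+ .$$
Then $\mathrm{viol}(p)=\mathbb E_\nu b_+$.

> **Algorithm 2: Verification without resets**
>
> 1. Receive $(\hat\pi,v,q)$ and run the on-policy check.
> 2. Reject if $\mathrm{viol}(q)>\varepsilon/(4CH)$.
> 3. Test $p$ against $q$ using Lemma 4, with threshold $\varepsilon^2/(2304\,CH^3)$ and error probability $0.01$. Reject if the test rejects.
> 4. Output $\hat\pi$.

The honest prover needs neither resets nor exploration. It uses a finite class $\mathcal F$ of functions from pairs to $[0,H]$. An *on-policy sample* $(x,y)$ is obtained by running $\pi$ to a geometric time to get $x\sim d^\pi$, continuing for another geometric time, and setting $y$ to $H$ times the reward at that step. Thus $y\in[0,H]$ and $\mathbb E[y\mid x]=Q^\pi(x)$.

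> **Algorithm 3: Hybrid actor-critic as a prover**
>
> 1. Let $\pi^1$ be uniform. For $t=1,\dots,T$, perform steps 2 and 3.
> 2. Choose any $f_0\in\mathcal F$. For $k=1,\dots,K$, draw $m$ fresh offline samples and $m$ fresh on-policy samples of $\pi^t$, and compute
> $$f_k\in\arg\min_{f\in\mathcal F}\ \hat{\mathbb E}_{\rm off}\big(f(x)-r-\gamma f_{k-1}(s',\pi^t)\big)^2+\hat{\mathbb E}_{\rm on}(f(x)-y)^2 .$$
> 3. Set $f^t=\frac1K\sum_{k=1}^Kf_k$ and $\pi^{t+1}(a|s)\propto\pi^t(a|s)\exp\big(\sqrt{8\log(A)/T}\,f^t(s,a)/H\big)$.
> 4. Send the uniform mixture $\hat\pi$ of $\pi^1,\dots,\pi^T$, together with $v(s)=\frac1T\sum_tf^t(s,\pi^t)$.

**No offline data.** Now the prover must supply the covering distribution, and it could omit the pairs on which it lies. We therefore ask for a whole model, in which coverage can be checked by computation. Rewards are rounded without bias to $\{0,1\}$. This preserves the values of Markov policies and makes each $P_x$ a law on $2S$ symbols.

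> **Algorithm 4: Verification without offline data**
>
> 1. Receive a model $\hat P$ and a distribution $\hat\nu$. Let $\hat d^\pi$ denote occupancy in the model. Reject unless $\max_\pi\hat d^\pi(x)\le2C\hat\nu(x)$ for every $x$.
> 2. For each power of two $t\in[\eta/4,1]$, draw $\lceil32Ct/\eta\rceil$ pairs from $\hat\nu$. At each pair, test $P_x$ against $\hat P_x$ using Lemma 4 with threshold $t$. Divide an error probability of $0.01$ equally among the tests, and reject if any test rejects.
> 3. Output a deterministic stationary optimal policy of the model.

## 5 Theoretical Analysis

We first state the guarantees for the verifiers with offline data, and then the guarantee for the prover. All proofs are in the appendix.

**Theorem 1 (With resets).** For every MDP and every $\nu$, Algorithm 1 is sound and accepts any $\alpha_0$-certificate with probability at least $0.9$. Its cost is
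$$
O\Big(\frac{CH^3}{\varepsilon^2}\,\log\frac{2H}{\varepsilon}\,\log\frac{2CH}{\varepsilon}\Big)\quad\text{for }\varepsilon\le1,
$$
and $\tilde O(CH^3/\varepsilon^2)$ for all $\varepsilon\le H$. Neither bound depends on $S$ or $A$.

**Theorem 2 (Without resets).** For every MDP and every $\nu$, Algorithm 2 is sound. It uses
$$
O\Big(\sqrt{SA\log(2H)}\;\frac{CH^3}{\varepsilon^2}\Big)
$$
offline samples and $\tilde O(H^3/\varepsilon^2)$ on-policy transitions. A prover holding an $\alpha_0$-certificate can make it accept with probability at least $0.9$, using $SA\cdot\mathrm{poly}(C,H,1/\varepsilon)$ offline samples.

**Definition 3 (Inherent Bellman error).** The class $\mathcal F$ has inherent Bellman error $\varepsilon_{\rm be}$ if, for every $f\in\mathcal F$ and stationary $\pi$, some $f'\in\mathcal F$ satisfies $\|f'-\mathcal T^\pi f\|_\infty\le\varepsilon_{\rm be}$.

**Theorem 3 (Honest prover).** Let $0<\alpha\le1$ and $\varepsilon_{\rm be}\le\alpha^2/(144H)$. Take $T=\lceil2H^2\log(A)/\alpha^2\rceil$, $K=\lceil48H^2/\alpha^2\rceil$, and a suitable $m=O(H^4\alpha^{-4}\log(TK|\mathcal F|))$. Then Algorithm 3 produces an $\alpha$-certificate with probability at least $0.99$.

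These results have three consequences.

- A grid over all functions satisfies the hypothesis of Theorem 3 with $\log|\mathcal F|=\tilde O(SA)$. Hence both protocols are complete for every finite MDP.
- Theorem 1 is the minimax rate of offline learning with the factor $S$ removed. Learning needs $\Omega(S)$ samples even with a simulator: let $s_0$ lead to a uniformly random state, where an unknown one of two actions is rewarded.
- One party can run both Algorithm 3 and Algorithm 1. This gives testable learning (Rubinfeld and Vasilyan, 2023) for RL with $\mathrm{poly}(C,H,1/\varepsilon,\log A,\log|\mathcal F|)$ samples. It succeeds when Bellman completeness holds, and remains sound however badly completeness fails.

### 5.1 Verification without Offline Data

**Theorem 4.** Algorithm 4 is sound for every MDP and has cost $\tilde O(\sqrt S\,CH^3/\varepsilon^2)$. It is complete on $C$-coverable MDPs, with an honest prover making $\mathrm{poly}(S,A,H,1/\varepsilon)$ simulator queries.

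Here the verifier certifies optimality among all policies, without trusting the claim that the MDP is coverable.

### 5.2 Lower Bounds

**Theorem 5.** The following bounds hold for every verification protocol, with any number of rounds, even if the honest prover knows the MDP. In (a) and (b), let $H\ge2$, $\varepsilon\le H/1536$ and $C=4A$.

- **(a)** With offline data and a simulator, the cost is $\Omega(CH^3/\varepsilon^2)$, already for $S=4$.
- **(b)** With offline data and episodes, the cost is $\Omega(\sqrt S\,CH^3/\varepsilon^2)$ whenever $S\ge4000$ and $A\le\sqrt S/2$.

In (c) and (d), there is no offline data, $A=2$, $C=8$, $\varepsilon=1/12$, and $H=\Theta(\log S)$. For infinitely many $S$, even if soundness is required only on $C$-coverable MDPs:

- **(c)** With a simulator, the cost is $\Omega(\sqrt{S/\log S})$.
- **(d)** With episodes only, the cost is $\Omega(S/\log^3S)$.

The instances in (d) have a covering distribution. Given offline samples from it, Theorem 2 verifies them at cost $\tilde O(\sqrt S)$. Given resets as well, Theorem 1 verifies them at cost $\mathrm{polylog}(S)$.

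## 6 Conclusion

A critic fitted on offline and on-policy data gives a certificate that can be checked without trusting the learner or its function class. We determined the exponent of $S$ for verification in four access models, and the rate in all parameters, up to logarithms, when offline data and resets are both available.

Some gaps remain. Theorem 2 exceeds Theorem 5(b) by a factor of $\sqrt A$, up to logarithms, and that lower bound is proved for $C=4A$. Without offline data, our bounds match only in $S$. We have not optimized the prover's sample complexity.

## References

- S. Akshay, S. Bansal, G. Mahla. Certifying almost-sure reachability in unknown MDPs. arXiv:2610.18119, 2026.
- M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. 2006.
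- A. Chiesa, T. Gur. Proofs of proximity for distribution testing. ITCS, 2018.
- M. Christ, D. Reichman, J. Shafer. Protocols for verifying smooth strategies in bandits and games. 2025.
- C. Dann, L. Li, W. Wei, E. Brunskill. Policy certificates: Towards accountable reinforcement learning. ICML, 2019.
- C. Daskalakis, G. Kamath, J. Wright. Which distribution distances are sublinearly testable? SODA, 2018.
- D. de Farias, B. Van Roy. On constraint sampling in the linear programming approach to approximate dynamic programming. *Math. Oper. Res.*, 2004.
- S. Goldwasser, G. Rothblum, J. Shafer, A. Yehudayoff. Interactive proofs for verifying machine learning. ITCS, 2021.
- C. Jin, Z. Allen-Zhu, S. Bubeck, M. Jordan. Is Q-learning provably efficient? NeurIPS, 2018.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.
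- K. Kueffner, T. Meggendorfer, M. Weininger, P. Wienhöft. Anytime-valid data-driven verification for MDPs. arXiv:2606.25797, 2026.
- L. Levin. One-way functions and pseudorandom generators. *Combinatorica*, 1987.
- G. Li, L. Shi, Y. Chen, Y. Chi, Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. *Ann. Statist.*, 2024.
- E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.
- S. Mutreja, J. Shafer. PAC verification of statistical algorithms. COLT, 2023.
- L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.
- R. Rubinfeld, A. Vasilyan. Testing distributional assumptions of learning algorithms. STOC, 2023.
- Z. Wang, D. Zhou, J. Lui, W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. ICLR, 2025.
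- I. Waudby-Smith, A. Ramdas. Estimating means of bounded random variables by betting. *JRSS B*, 2024.
- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
- Y. Zhou, A. Sekhari, Y. Song, W. Sun. Offline data enhanced on-policy policy gradient with provable guarantees. arXiv:2311.08384, 2023.

## Appendix A. Preliminaries

Expectations under $d^\pi$ include the transition $(r,s')\sim P_x$. The definition of $d^\pi$ gives $V^\pi=H\,\mathbb E_{d^\pi}r$ and, for every function $g$ of the state,
$$
\mathbb E_{d^\pi}g(s)=(1-\gamma)g(s_0)+\gamma\,\mathbb E_{d^\pi}g(s').\tag{1}
$$

**Lemma 1.** For every policy $\pi$ and every $v$ with values in $[0,H]$:

- (a) $V^\pi-v(s_0)=H\,\mathbb E_{d^\pi}b$.
- (b) If $\beta\ge\varepsilon/(2H)$ and $\beta\ge\mathbb E_{d^\pi}b_-$, then $\mathbb E_{d^\pi}\delta^2\le4H^2\beta/\varepsilon$.

*Proof.* Part (a) follows from (1) with $g=v$. For (b), convexity gives
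$$(r+\gamma v(s'))^2=\big((1-\gamma)Hr+\gamma v(s')\big)^2\le H+\gamma v(s')^2.$$
Also $\delta^2=(r+\gamma v(s'))^2-v(s)^2-2v(s)\delta$. Applying (1) with $g=v^2$,
$$\mathbb E_{d^\pi}\delta^2\le H-2\,\mathbb E_{d^\pi}[v(s)b(x)]\le H+2H\beta .$$
Each of the last two terms is at most $2H^2\beta/\varepsilon$. ∎

**Lemma 2 (False certificates).** In the setting with offline data, suppose $\hat\pi$ is not good. Then either the on-policy check rejects with probability at least $0.99$, or some occupancy measure $d\le C\nu$ satisfies
$$
\beta:=\mathbb E_d\,b_+\ge\frac{\varepsilon}{2H},\qquad \mathbb E_d\,\delta^2\le\frac{4H^2\beta}{\varepsilon}.\tag{2}
$$

*Proof.* The first alternative holds if $v(s_0)>V^{\hat\pi}+\varepsilon/2$. Otherwise some covered $\pi^e$ has $V^{\pi^e}>v(s_0)+\varepsilon/2$. Take $d=d^{\pi^e}$. Lemma 1(a) gives $\beta-\mathbb E_db_->\varepsilon/(2H)$, so Lemma 1(b) applies. ∎

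**Lemma 3.** For distributions $p,q$ and any function $\phi$,
$$|\mathbb E_p\phi-\mathbb E_q\phi|\le2D(p,q)\sqrt{\mathbb E_p\phi^2}+\|\phi\|_\infty D^2(p,q).$$

*Proof.* Write $p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2$ and apply Cauchy–Schwarz. ∎

**Lemma 4 (Daskalakis, Kamath and Wright, 2018).** There is a universal $c_0>0$ with the following property. Let $q$ be a known law on $n$ symbols, $t\in(0,1]$ a threshold, and $\rho\le1/3$ an error probability. Using $O(\sqrt n\log(1/\rho)/t)$ samples of an unknown $p$, a test accepts if $\chi^2(p\|q)\le c_0t$ and rejects if $D^2(p,q)\ge t$, in each case with probability at least $1-\rho$.

**Lemma 5 (Add-one estimator; standard).** Let $N_i$ be the counts in $m$ samples of a law $p$ on $n$ symbols, and let $q_i=(N_i+1)/(m+n)$. Then $\mathbb E\chi^2(p\|q)\le n/m$.

*Proof.* For $p_i>0$, we have $\mathbb E[1/(N_i+1)]\le1/((m+1)p_i)$. Hence $\mathbb E\sum_ip_i^2/q_i\le(m+n)/(m+1)$. Subtract one. ∎

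## Appendix B. Analysis of the Prover

**Proof of Theorem 3.** Each squared loss lies in $[0,H^2]$. By Hoeffding's inequality and a union bound, with probability at least $0.99$ all $TK$ regressions have population excess loss at most
$$\zeta=4H^2\sqrt{\log(400TK|\mathcal F|)/(2m)}.$$
Choose $m$ so that $\zeta\le\alpha^2/48$, and work on this event.

Fix $t$, and write $\pi=\pi^t$, $d=d^\pi$ and $\mathcal T=\mathcal T^\pi$. Jensen's inequality and (1) give the on-policy contraction
$$\|\mathcal Tf-Q^\pi\|_d^2\le\gamma\|f-Q^\pi\|_d^2 .$$
Compare $f_k$ with a member of $\mathcal F$ that is within $\varepsilon_{\rm be}$ of $\mathcal Tf_{k-1}$. The label variances cancel, leaving
$$
\|f_k-\mathcal Tf_{k-1}\|_\nu^2+\|f_k-Q^\pi\|_d^2\le\gamma\|f_{k-1}-Q^\pi\|_d^2+3H\varepsilon_{\rm be}+\zeta .
$$
Averaging over $k$ yields
$$
\frac1K\sum_k\|f_k-\mathcal Tf_{k-1}\|_\nu^2+\frac1{HK}\sum_k\|f_k-Q^\pi\|_d^2\le\frac{H^2}K+3H\varepsilon_{\rm be}+\zeta\le\frac{\alpha^2}{16}.\tag{3}
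$$

*On-policy condition.* Since $d(s_0,a)\ge\pi(a|s_0)/H$, Jensen's inequality and (3) give $|f^t(s_0,\pi^t)-V^{\pi^t}|\le H\alpha/4$. Averaging over $t$ gives $v(s_0)\le V^{\hat\pi}+H\alpha$.

*Offline condition.* Since $\mathcal T$ is affine,
$$f^t-\mathcal Tf^t=\frac1K\sum_k(f_k-\mathcal Tf_{k-1})+\frac{\mathcal Tf_0-\mathcal Tf_K}{K}.$$
By (3), $\|f^t-\mathcal Tf^t\|_\nu\le\alpha/4+H/K\le\alpha/2$. The residual of $v$ is
$$
b(s,a)=\frac1T\sum_t\big(\mathcal T^{\pi^t}f^t-f^t\big)(s,a)+\frac1T\sum_t\big(f^t(s,a)-f^t(s,\pi^t)\big).
$$
The second term is the average regret of exponential weights at state $s$. For gains in $[0,H]$ and our step size, it is at most $H\sqrt{\log(A)/(2T)}\le\alpha/2$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Hence $\mathbb E_\nu b_+\le\alpha$. ∎

## Appendix C. Analysis of the Verifiers

### C.1 Proof of Theorem 1

We have $16C\tau/\eta\le B\le64C\tau/\eta$. Step 3 runs at most $2B$ tests and makes $B(1+\log_2k_{\max})$ simulator queries. Here $\log k_{\max}=O(\log(1/\eta)+\log\tau)$, which gives the bound $\tilde O(CH^3/\varepsilon^2)$. Since $|\lambda\delta|\le1/16$, a test with $k<\tau$ can never reject and need not be run. Only $O(\log(1/\eta))$ scales remain, which gives the explicit bound for $\varepsilon\le1$.

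Write $W=\prod_{i\le k}(1+\lambda\delta_i)$.

**Completeness.** Markov's inequality gives
$$\Pr(W\ge e^\tau\mid x)\le e^{-\tau}(1+\lambda b(x))^k.$$
So this probability is at most $e^{1-\tau}+\mathbf 1\{k\lambda b_+(x)>1\}$. Summing a geometric series, $\sum_kk^{-1}\mathbf 1\{k\lambda b_+>1\}\le2\lambda b_+$. Step 3 therefore rejects with probability at most
$$2Be^{1-\tau}+2B\lambda\,\mathbb E_\nu b_+\le0.01+\frac{1024\,C\tau H}{\varepsilon}\,\alpha_0=0.01+\frac1{32}.$$
The first term uses $C/\eta\ge128$. The on-policy check adds at most $0.01$, because $H\alpha_0\le\varepsilon/8$.

**Soundness.** Fix a message whose policy is not good. By Lemma 2, we may assume (2). Define
$$g(x)=\lambda b(x)-2\lambda^2\,\mathbb E[\delta^2\mid x].$$
For $y\ge-1/2$ we have $1/(1+y)\le1-y+2y^2$. Applying Markov's inequality to $1/W$ gives
$$\Pr(W<e^\tau\mid x)\le e^{\tau-kg(x)}.\tag{4}$$
By (2),
$$\mathbb E_d\,g_+\ge\mathbb E_d[g\,\mathbf 1\{b>0\}]\ge\lambda\beta-\frac{8\lambda^2H^2\beta}\varepsilon=\frac{\lambda\beta}2\ge2\eta .$$
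Discarding values below $\eta$ and using $d\le C\nu$, we obtain
$$\mathbb E_\nu[g\,\mathbf 1\{g\ge\eta\}]\ge\eta/C.$$

For a pair with $g(x)\ge\eta$, let $k(x)$ be the least power of two with $k(x)g(x)\ge2\tau$. Then $k(x)\le k_{\max}$. Since $g\le1$, we also have $k(x)\le4\tau/g(x)$. By (4), a test of $x$ at scale $k(x)$ rejects with probability at least $1/2$. The rejection probabilities of all the tests therefore sum to at least
$$\frac B2\,\mathbb E_\nu\frac{\mathbf 1\{g\ge\eta\}}{k(x)}\ge\frac{B}{8\tau}\cdot\frac\eta C\ge2 .$$
The tests are independent, so all of them pass with probability at most $e^{-2}<1/3$. ∎

### C.2 Proof of Theorem 2

The law $p$ has $SA|\mathcal Z|=O(SA\log(2H))$ symbols, so Lemma 4 gives the cost. The rounding satisfies $|z|\le H$ and $z^2\le4\delta^2+1$.

**Completeness.** The prover forms $q$ by Lemma 5. By Markov's inequality, $SA\cdot\mathrm{poly}(C,H,1/\varepsilon)$ samples ensure, with probability $0.99$, that
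$$\chi^2(p\|q)\le\min\Big\{\frac{c_0\varepsilon^2}{2304\,CH^3},\ \Big(\frac{\varepsilon}{8CH^2}\Big)^2\Big\}.$$
Since $\|p-q\|_1\le\sqrt{\chi^2(p\|q)}$, we get $\mathrm{viol}(q)\le\alpha_0+H\|p-q\|_1\le\varepsilon/(4CH)$. Steps 1 and 3 each reject with probability at most $0.01$.

**Soundness.** Assume (2), and assume that step 2 passes. Define
$$\phi(x,z)=\frac{d(x)}{\nu(x)}\,\mathbf 1\{b(x)>0\}\,z,$$
with $\phi=0$ outside the support of $\nu$. Then $\mathbb E_p\phi=\beta$ and $\|\phi\|_\infty\le CH$. Moreover,
$$\mathbb E_q\phi\le C\,\mathrm{viol}(q)\le\frac\beta2,\qquad \mathbb E_p\phi^2\le C(4\,\mathbb E_d\delta^2+1)\le\frac{18CH^2\beta}{\varepsilon}.$$
With $D=D(p,q)$, Lemma 3 gives
$$\beta/2\le2D\sqrt{18CH^2\beta/\varepsilon}+CHD^2 .$$
One of the two terms on the right is at least $\beta/4$. Hence
$$D^2\ge\min\Big\{\frac{\beta\varepsilon}{1152\,CH^2},\ \frac{\beta}{4CH}\Big\}\ge\frac{\varepsilon^2}{2304\,CH^3},$$
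and step 3 rejects with probability at least $0.99$. ∎

### C.3 Proof of Theorem 4

Each scale $t$ has $O(Ct/\eta)$ tests, each of cost $\tilde O(\sqrt S/t)$. There are $O(\log(1/\eta))$ scales, which gives the cost.

**Soundness.** Suppose that step 1 passes and that the model's optimal policy is not good. Then either that policy or a true deterministic stationary optimal policy has true and model values differing by more than $\varepsilon/2$. Call it $\pi$, and let $v$ be its true value function. At every pair $x=(s,\pi(s))$, the TD error has mean zero under $P_x$.

Let $\hat b(x)$ be its mean under $\hat P_x$, and set $\beta=\mathbb E_{\hat d^\pi}|\hat b|$. Apply Lemma 1 in the model. It gives $\beta\ge\varepsilon/(2H)$ and bounds the model's second moment of $\delta$ by $4H^2\beta/\varepsilon$.

Write $D_x=D(\hat P_x,P_x)$ and $u=\mathbb E_{\hat d^\pi}D_x^2$. Lemma 3 at each pair, followed by Cauchy–Schwarz, gives
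$$\beta\le2\sqrt{4H^2\beta u/\varepsilon}+Hu .$$
Thus $u\ge\min\{\beta\varepsilon/(64H^2),\,\beta/(2H)\}\ge\eta$. By step 1,
$$\mathbb E_{\hat\nu}\big[D_x^2\,\mathbf 1\{D_x^2\ge\eta/2\}\big]\ge\eta/(4C).$$
Every pair counted here has a scale $t\in[D_x^2/2,D_x^2]$. So the expected number of draws with $D_x^2\ge t$ is at least $(32C/\eta)\cdot\frac12\cdot\eta/(4C)=4$. By independence, the verifier accepts with probability at most $e^{-4}+0.01$.

**Completeness.** The prover estimates every row by Lemma 5. With polynomially many samples, with probability $0.99$ every row satisfies
$$\chi^2(P_x\|\hat P_x)\le\min\{c_0\eta/4,\,(SAH)^{-2}\}.$$
Then every policy has $\|\hat d^\pi-d^\pi\|_1\le H\max_x\|\hat P_x-P_x\|_1\le1/(SA)$. Hence $\sum_x\max_\pi\hat d^\pi(x)\le C+1\le2C$. The prover sends $\hat\nu(x)\propto\max_\pi\hat d^\pi(x)$, which passes step 1. Step 2 passes with probability at least $0.99$. Together with the soundness bound, the output is good with probability at least $0.9$. ∎

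## Appendix D. Proof of Theorem 5

### D.1 From Verification to Testing

In all our instances, one action at $s_0$ *exits* to an absorbing state, whose constant reward makes exiting worth a fixed amount $u$. The other actions *enter* the rest of the MDP. The state $s_0$ is never revisited, and unspecified rewards are zero. When there is offline data, the same $\nu$ covers every policy in every instance. So good always means $\varepsilon$-optimal.

**Lemma 6.** Suppose entering is worth at most $u-3\varepsilon$ in $\mathcal M_0$. Suppose a random $\mathcal M$ has optimal value at least $u+3\varepsilon$ with probability at least $0.95$. Then a protocol of cost $n$ yields an algorithm of cost $n$, with no prover, whose transcripts under $\mathcal M_0$ and under the mixture over $\mathcal M$ have total variation distance greater than $1/4$.

*Proof.* Run the verifier against a prover that simulates the honest prover of $\mathcal M_0$. This prover needs no access to the environment. Consider the event that the output policy exits with probability at least $2/3$.

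Every good policy of $\mathcal M_0$ has this property, so under $\mathcal M_0$ the event has probability at least $2/3$. When the optimal value is at least $u+3\varepsilon$, such a policy loses at least $2\varepsilon$. By soundness, the event has probability at most $1/3+0.05$ under the mixture. ∎

By Pinsker's inequality, the KL divergence between the two transcript laws then exceeds $1/8$.

### D.2 Parts (a) and (b)

The states are $s_0$, the exit state, a sink, and a pool of $N=S-3$ states. Entering leads to a uniform pool state. A pool pair $x$ pays reward one. It then *falls* to the sink with probability $p-\Delta\sigma(x)$, and otherwise moves to a uniform pool state. Here
$$p=1/H,\qquad \Delta=768\varepsilon/H^2\le p/2,\qquad \sigma(x)\in\{-1,0,1\}.$$
In $\mathcal M_0$ we set $\sigma\equiv0$. Let $\nu$ give mass $1/4$ to each of the three special states and to the pool, uniformly over states and actions. It covers all policies with $C=4A$.

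If the average fall probability is $p'$, entering is worth $w(p')=\gamma/(1/H+\gamma p')$. Set $u=w(p)+3\varepsilon$, which is at most $\gamma H$. Let $\bar\sigma$ be the average of $\max_a\sigma(s,a)$ over the pool. If $\bar\sigma\ge1/8$, then
$$w(p-\Delta\bar\sigma)-w(p)\ge\gamma^2\Delta\bar\sigma H^2/4\ge6\varepsilon .$$
So Lemma 6 applies whenever $\Pr(\bar\sigma\ge1/8)\ge0.95$.

Put $\theta=\Delta^2/(p(1-p))=O(\varepsilon^2/H^3)$. Bounding KL by $\chi^2$, for $|\mu|\le1$ we have
$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p-\Delta\mu)\big)\le4\theta\mu^2.\tag{5}$$

**Part (a).** Take $N=1$. Set $\sigma=1$ on one uniformly random action and $\sigma=0$ elsewhere, so $\bar\sigma=1$. By convexity, the chain rule and (5), the divergence from $\mathcal M_0$ to the mixture is at most $4\theta n/A$. Thus $n\ge A/(32\theta)$. ∎

**Part (b).** Draw the values $\sigma(x)$ independently, with each of $+1$ and $-1$ having probability $1/(4A)$. Then
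$$\mathbb E\bar\sigma\ge1-e^{-1/4}-\tfrac1{64}\ge0.2.$$
Since $N\ge3600$, Chebyshev's inequality gives $\Pr(\bar\sigma\ge1/8)\ge0.95$.

We give the algorithm more power. Reveal $n$ independent uniform pool states in advance. If $s$ occurs $n_s$ times, allow $n_s$ adaptive *pulls* at $s$, each choosing an action and observing whether it falls. This simulates any $n$ episodic or offline transitions, because each transition supplies at most one fresh pool state at which one outcome is observed. We may assume that all pulls are used.

Let $L_\pm(x)$ be the likelihood ratio of $\sigma(x)=\pm1$ against $\sigma(x)=0$ given the pulls so far. Define
$$\Phi(s)=\sum_a\big[(L_+(s,a)-1)^2+(L_-(s,a)-1)^2\big].$$
The posterior mean of $\sigma(x)$ is
$$\mu(x)=\frac{(L_+-L_-)/(4A)}{1-1/(2A)+(L_++L_-)/(4A)}.$$
Its denominator is at least $3/4$, so $\mu(x)^2\le\Phi(s)/(4A^2)$. By (5), a pull at $s$ contributes at most $\theta\Phi(s)/A^2$ to the divergence.

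Under $\mathcal M_0$, a pull multiplies each of $L_\pm(x)$ by a factor of mean one and variance $\theta$. The conditional expected increase of $\Phi(s)$ is therefore $\theta(L_+^2+L_-^2)\le\theta(4+2\Phi(s))$. After $j$ pulls at $s$,
$$\mathbb E\,\Phi(s)\le2\big((1+2\theta)^j-1\big)\le4\theta j(1+2\theta)^{j-1}.$$
Sum over $j<n_s$ and over $s$, using $n_s\sim\mathrm{Bin}(n,1/N)$. The divergence is at most
$$
\frac{4\theta^2N}{A^2}\,\mathbb E\Big[\binom{n_s}2(1+2\theta)^{n_s-2}\Big]\le\frac{2\theta^2n^2}{A^2N}\,e^{2\theta n/N}.
$$
Since $A\le\sqrt N$, this is below $1/8$ when $n\le A\sqrt N/(8\theta)$. Hence $n=\Omega(C\sqrt S\,H^3/\varepsilon^2)$. ∎

### D.3 Parts (c) and (d)

**The instances.** Take layers $0,\dots,L$, each with $N=2^{L+6}$ states. Set $H=2(L+1)$ and $u=1/4$. Entering leads to a uniform state of layer $0$, and layer $L$ leads to a sink. In $\mathcal M_0$, every action in an earlier layer leads to a uniform state of the next layer, and the layers pay nothing.

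In $\mathcal M$, each state $s$ of layer $j$ has an independent hidden *label*. It consists of a bit $g(s)\sim\mathrm{Ber}(2^{-j})$ and an independent uniform action $\mathrm{key}(s)$. Action $a$ leads to a uniform state $s'$ of the next layer among those with
$$g(s')=g(s)\,\mathbf 1\{a=\mathrm{key}(s)\}.\tag{6}$$
If there is no such state, it leads to a uniform state of that layer. A state $s$ of layer $L$ pays $g(s)$.

With probability above $0.99$, every layer contains a state with bit one. Following the keys then earns $\gamma^{L+1}\ge1/2$, so Lemma 6 applies with $\varepsilon=1/12$.

Under any policy, the state distribution within a layer is a mixture of at most two fixed uniform distributions. So $s_0$ and the layers contribute at most $4$ to $\sum_x\max_\pi d^\pi(x)$. The two absorbing states contribute at most $4$ more. All the instances are therefore $8$-coverable.

**The transcript graph.** Given a transcript, form the multigraph whose vertices are the layer states appearing in it, with one edge for each observed transition between layers. Let $Z$ be the sum of the squared sizes of its components. Let $\mathcal E$ be the event that this graph is a forest and $Z\le N/10^4$. Write $P_0$ for the transcript law under $\mathcal M_0$.

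**Lemma 7.** If $P_0(\mathcal E)\ge0.995$, then $P_0$ is within total variation distance $1/4$ of the transcript law under the mixture.

*Proof.* Let $P'$ be the joint law of labels and transcript under $\mathcal M$ with the rewards of layer $L$ set to zero. For an edge $e=(s,a,s')$, let $I_e$ be the indicator of (6). Let $p_e$ be the prior probability of the bit $g(s')$, and let $\hat p_e$ be the fraction of states in that layer sharing this bit. Wherever all $I_e=1$, the density of $P'$ with respect to the product of the prior and $P_0$ is $\prod_e1/\hat p_e$. The algorithm's adaptive choices cancel in this ratio.

For a transcript in $\mathcal E$, let $Q$ be the prior reweighted by $\prod_eI_e/p_e$. The two sides of (6) have the same prior law. Hence averaging $I_e/p_e$ over the label of either endpoint gives one. Removing leaves one at a time shows that:

- $Q$ is a probability measure;
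- each single label has its prior law under $Q$;
- labels in different components are independent under $Q$, counting unseen states as singletons.

Now write
$$\frac{\hat p_e}{p_e}=\frac1N\sum_{s''}\frac{\mathbf 1\{g(s'')=g(s')\}}{p_e},$$
where $s''$ ranges over the layer of $s'$. Under $Q$, a summand has mean one if $s''$ is outside the component of $e$. Otherwise its mean is at most $\mathbb E_Q[1/p_e]=2$. Since $\log y\le y-1$ and a tree has fewer edges than vertices,
$$\mathbb E_Q\sum_e\log(\hat p_e/p_e)\le Z/N\le10^{-4}.$$

Let $\tilde P$ draw the transcript from $P_0(\cdot\mid\mathcal E)$ and then the labels from $Q$. We have shown that
$$\mathrm{KL}(\tilde P\|P')\le\log(1/0.995)+10^{-4}.$$
By Pinsker's inequality, $\tilde P$ and $P'$ are within distance $0.051$. The transcript law of $P'$ is thus within $0.056$ of $P_0$.

It remains to restore the rewards. This changes the transcript only if it contains a state of layer $L$ with bit one. Under $\tilde P$, that has probability at most $(N/10^4)\,2^{-L}=0.0064$. Under $P'$, it therefore has probability at most $0.058$. The total distance is at most $0.114$. ∎

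By Lemmas 6 and 7, it suffices to show that $P_0(\mathcal E)\ge0.995$ when the cost $n$ is small. Note that $S=(L+1)N+3$ and $L=\Theta(\log S)$.

**Part (c).** The graph has at most $2n$ vertices, so $Z\le4n^2$. A cycle can appear only when a returned state is already a vertex, which has total probability at most $2n^2/N$. Thus $P_0(\mathcal E)\ge0.995$ for $n\le\sqrt N/200$. This proves $n=\Omega(\sqrt{S/\log S})$. ∎

**Part (d).** Under $\mathcal M_0$, the graph is contained in a union of $n$ independent uniform paths through the layers, whatever actions are taken. Consider the bipartite incidence graph of paths and states. If it is a forest, so is the union of the paths.

Put $\kappa=n(L+1)/N$, and suppose $\kappa\le1/2$. A path contains one given state with probability $1/N$, and two given distinct states with probability at most $1/N^2$. The expected number of incidence cycles is therefore at most
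$$\sum_{j\ge2}n^j\big((L+1)N\big)^jN^{-2j}=\sum_{j\ge2}\kappa^j\le2\kappa^2 .$$
The same count shows that the component of a given path contains at most $\sum_{j\ge0}\kappa^j\le2$ paths in expectation. Each path has $L+1$ states, so $\mathbb EZ\le2n(L+1)^2$.

By Markov's inequality, $P_0(\mathcal E)\ge0.995$ when $n\le cN/(L+1)^2$ for a small universal $c>0$. This proves $n=\Omega(S/\log^3S)$. ∎
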